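\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Clustering Inside the Target: Optimal Conductance from Random Seeds on Complex Graphs and Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seeded clustering receives some members of a hidden cluster and must grow them into a set of low conductance. For weighted, directed and self-looped graphs, and for hypergraphs with edge-dependent vertex weights, Li, Fu, Liu and He obtain conductance $O(\sqrt\varphi)$ when the seeds are a random half of a cluster of conductance $\varphi$. We let the seeds be a random $\delta$-fraction of an arbitrary cluster. Our polynomial-time algorithm, \textbf{SpreadCut}, returns a set of conductance $O_\eps(\varphi\log(2/\delta))$ that contains a $1-\eps$ fraction of the seeds and \emph{lies inside the hidden cluster} up to an $\eps$ fraction of its volume. We prove that no algorithm, whatever its running time, can improve the factor $\log(1/\delta)$ in this guarantee. We also determine the trade-off at lower precision: if only a fraction $p$ of the output must lie in the cluster, the best factor achievable with unbounded computation is $\Theta(\log(1/\delta)/\log(1/p))$ for $\delta^{1/20}\le p\le 9/10$.
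\end{abstract}

\section{Introduction}

In local, or seeded, clustering, a few vertices of an unknown target set $S$ are given, and the task is to return a well-separated cluster $T$ around them. Two things are wanted of $T$. Its conductance should be close to the conductance $\varphi$ of $S$. Its \emph{precision}, the fraction of its volume that lies in $S$, should be close to one, since otherwise $T$ may have little to do with the cluster that was asked for.

Li, Fu, Liu and He~\cite{LFLH} study this task on any graph or hypergraph that carries a random walk. Their main theorem takes a uniformly random seed set whose optimal superset $S$ has volume at most $\frac12$ and is also the optimal superset of its own non-seed vertices. It states that, with probability at least $\frac12$, a PageRank sweep finds conductance $O(\sqrt\varphi)$. It makes no claim about precision.

Other known methods achieve one of the two goals at the expense of the other (Table~\ref{tab:compare}). Evolving sets give precision $9/10$ but lose a square root in conductance~\cite{AP}. Flow methods give conductance $O(\varphi/\delta)$ when the seeds hold a $\delta$-fraction of the target~\cite{AL,OZ}. This already removes the square root at $\delta=\frac12$, but it degrades quickly as the seeds thin out, and it does not give precision near one.

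\begin{table}[h]
\centering
\caption{Guarantees for a target of conductance $\varphi$ with at most $k$ of the $n$ vertices. Results for undirected graphs are applied to the weights of Definition~\ref{df:vol}.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Seeds & Conductance & Precision\\
\midrule
GeneralACL, HyperACL~\cite{LFLH} & density $\frac12$ & $O(\sqrt\varphi)$ & --\\
Evolving sets~\cite{AP} & one & $O(\sqrt{\varphi\log n})$ & $9/10$\\
Flow improvement~\cite{AL,OZ} & density $\delta$ & $O(\varphi/\delta)$ & --\\
Semidefinite programming~\cite{ARV} & none & $O(\varphi\sqrt{\log n})$ & --\\
\midrule
Theorem~\ref{thm:main} & density $\delta$ & $O_\eps(\varphi\log(2/\delta))$ & $1-\eps$\\
Corollary~\ref{cor:single} & one & $O_\eps(\varphi\log 2k)$ & $1-\eps$\\
Theorem~\ref{thm:lower} (lower bound) & density $\delta$ & $\Omega(\varphi\log(1/\delta))$ & $9/10$\\
\bottomrule
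\end{tabular}
\end{table}

We first give \textbf{SpreadCut}, which achieves both goals with the optimal dependence on $\delta$. The target need not be optimal in any sense, nor even connected. In place of PageRank, the algorithm uses one multicommodity flow, computed before the seeds are seen, in which every vertex spreads its mass as widely as the edge capacities allow. If a vertex spreads widely, the seeds reveal whether it belongs to the target. If it cannot, the dual solution places it in a cluster that the target rarely splits.

We then ask how much conductance can be saved by giving up precision. A Bayesian argument and a matching lower bound answer this up to constant factors (Theorems~\ref{thm:tradeoff} and~\ref{thm:lower}).

There are two limitations. Like the algorithms of~\cite{LFLH}, and unlike those of~\cite{AP,OZ}, SpreadCut reads the whole graph. The low-precision rule of Theorem~\ref{thm:tradeoff} comes with no polynomial bound on its running time.

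\section{Preliminaries}

We write $\one_S$ for the indicator of $S$, $\triangle$ for symmetric difference, and $x_+=\max(x,0)$. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[h]
\centering
\caption{Table of notation.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
$V,\ P,\ \pi$ & vertex set $\{1,\dots,n\}$, transition matrix, stationary distribution\\
$S,\ R,\ T$ & target, seed set, output\\
$\delta,\ \varphi,\ \eps$ & seed density, bound on the target's conductance, error parameter\\
$\psi_X$ & the distribution $\pi$ conditioned on the set $X$\\
$K,\ t,\ m=2^h$ & spreading matrix, its congestion, and its spreading scale\\
$V_c,\ T_c$ & cell with label $c$, and the piece cut out of it\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Graphs and Hypergraphs as Markov Chains}

As in~\cite{LFLH}, the input enters only through an irreducible transition matrix $P$ and its stationary distribution $\pi$. This covers strongly connected graphs with weights, directions and self-loops. It also covers connected hypergraphs with hyperedge weights $\omega(e)$ and edge-dependent vertex weights $\gamma_e(v)>0$, whose random walk~\cite{CR} is
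\[
P_{u,v}=\sum_{e\ni u,v}\frac{\omega(e)}{\sum_{e'\ni u}\omega(e')}\cdot\frac{\gamma_e(v)}{\sum_{x\in e}\gamma_e(x)}.
\]
Reversibility is not assumed.

\subsection{Random Seeds}

Throughout, $0<\delta<1$, $\varphi>0$ and $0<\eps\le\frac14$.

\begin{definition}[Seed sample]
A \emph{$\delta$-sample} of $S$ is a set $R\subseteq S$ containing each vertex of $S$ independently with probability $\delta$. It is \emph{starved} if $\pi(R)<\eps\delta\,\pi(S)$.
\end{definition}

The target is fixed before the seeds are drawn. A $\frac12$-sample is a uniformly random subset of the target, as in the sampling step behind the main theorem of~\cite{LFLH}. Some exception such as starvation is unavoidable, since $R$ may be empty. By Chebyshev's inequality,
\begin{equation}\label{eq:starved}
\Pr[R\text{ is starved}]\le \frac{2\max_{v\in S}\pi(v)}{\delta\,\pi(S)}.
\end{equation}
For uniform $\pi$ this is $2$ divided by the expected number of seeds.

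\section{Local Clustering}

\subsection{Volumes, Conductance and Precision}

\begin{definition}[Volumes and conductance~\cite{LFLH}]\label{df:vol}
For $X\subseteq V$, let
\[
\vol(X)=\pi(X),\qquad |\partial X|=\sum_{u\in X,\,v\notin X}\pi(u)P_{u,v},\qquad
\Phi(X)=\frac{|\partial X|}{\min(\vol(X),1-\vol(X))}.
\]
For $u\ne v$ put $w(u,v)=\frac12(\pi(u)P_{u,v}+\pi(v)P_{v,u})$. An \emph{edge} is an unordered pair with $w>0$.
\end{definition}

By stationarity, equal amounts of probability enter and leave $X$. Hence $|\partial X|$ is the total weight of the edges with exactly one end in $X$.

\begin{definition}[Good cluster]
A nonempty set $T$ is \emph{$(\lambda,p)$-good} for a target $S$ and seed set $R$ if
\[
|\partial T|\le\lambda\vol(T),\qquad \vol(T\cap S)\ge p\vol(T),\qquad \vol(R\setminus T)\le\eps\vol(R).
\]
\end{definition}

A good cluster has volume at most $\vol(S)/p$. In particular $\Phi(T)\le\lambda$ if $\vol(S)\le p/2$.

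\subsection{The SpreadCut Algorithm}

Fix $t>0$ and an integer $h\ge1$, and let $m=2^h$.

\begin{definition}[Spreading program]\label{df:lp}
Let $F(x)=\sum_{i\ge0}(x-2^i/m)_+$. Choose a row-stochastic matrix $K$, and a multicommodity flow that sends $\pi(u)K(u,v)$ from $u$ to $v$ for all $u,v$, so as to
\[
\text{minimize }\sum_{u,v}\pi(u)F(K(u,v))\quad\text{subject to}\quad \operatorname{load}(e)\le t\,w(e)\ \text{ for every edge }e.
\]
The load counts flow in both directions. This linear program is feasible, with $K=I$. From now on $K$ is optimal, $\ell(e)\ge0$ are optimal multipliers of the capacity constraints, and $\dist$ is the shortest-path distance for the lengths $\ell$.
\end{definition}

The function $F$ is a piecewise linear version of $x\log_2(mx)$, cut off so that spreading below level $1/m$ earns nothing. This cutoff is what replaces $\log n$ by $\log m$ in the analysis.

\begin{definition}[Label weights]\label{df:labels}
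Let $\Gamma(z)=2^{\lfloor z\rfloor}/m$ for $z\ge0$ and $\Gamma(z)=0$ for $z<0$, and let $\Gamma^-$ be its left limit. For $u,v\in V$ define
\begin{gather*}
\rho(u)=\min\Big\{\rho:\sum_{x\in V}\Gamma(\rho-\dist(u,x))\ge1\Big\},\qquad z(u,v)=\rho(u)-\dist(u,v),\\
g_v(u)=\int_{-\infty}^{z(u,v)}\Gamma(s)\,ds,\qquad g_0(u)=\Big(\frac12-\sum_{x\in V}g_x(u)\Big)_+ .
\end{gather*}
Let $U=\{u:g_0(u)>0\}$. For $u\in U$, let $Q(u,\cdot)$ be the probability vector proportional to $\min(K(u,\cdot),1/m)$, and write $Q(u,X)=\sum_{v\in X}Q(u,v)$.
\end{definition}

The next step is the correlated rounding of Kleinberg and Tardos~\cite{KT}.

\begin{definition}[Cells]\label{df:cells}
Draw an independent sequence of pairs $(c,x)$ uniformly from $(V\cup\{0\})\times[0,1]$. The \emph{label} of $u$ is the $c$ of the first pair with $x<g_c(u)$. The \emph{cell} $V_c$ is the set of vertices with label $c$. Note that $V_0\subseteq U$.
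\end{definition}

Precision cannot be observed, so we choose a sweep set at random.

\begin{definition}[Slices]
Given $f:V\to[0,\infty)$ and $R\neq\emptyset$, draw a \emph{mark} $v\sim\psi_R$ and then $\theta$ uniformly from $(0,f(v))$. The resulting \emph{slice} is $\{u:f(u)>\theta\}$. If $f(v)=0$, the slice is empty.
\end{definition}

Algorithm~\ref{alg} uses the following parameters, which we have not optimized:
\begin{equation}\label{eq:params}
\kappa=\frac{\eps^7}{12000},\quad h=\Big\lceil\log_2\frac{2}{\kappa^2\delta}\Big\rceil,\quad t=\frac\kappa\varphi,\quad \lambda=\frac{65h\varphi}{\kappa^2},\quad r=\Big\lceil\frac4{\eps^2}\Big\rceil .
\end{equation}

\begin{algorithm}[h]
\caption{SpreadCut}\label{alg}
\begin{algorithmic}[1]
\REQUIRE transition matrix $P$; parameters $\delta,\varphi,\eps$; nonempty seed set $R$
\ENSURE a set of vertices
\STATE Solve the spreading program and draw the cells.
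\STATE For each $c\in V$, let $T_c\subseteq V_c$ minimize $|\partial T_c|/\lambda+\vol(V_c\setminus T_c)$.
\STATE Let $A=\{u\in V_0:Q(u,R)>\delta/2\}$.
\STATE Let $T_0\subseteq V_0$ minimize $|\partial T_0|/\lambda+\vol(T_0\triangle A)+\vol((R\cap V_0)\setminus T_0)/\delta$.
\STATE Keep the nonempty pieces $T_c$, $c\in V\cup\{0\}$, with $|\partial T_c|\le\lambda\vol(T_c)$. Let $f=\vol(R\cap T_c)/\vol(T_c)$ on each kept piece, and $f=0$ elsewhere.
\STATE Return the largest of $r$ independent slices of $f$.
\end{algorithmic}
\end{algorithm}

Steps 1 and 2 do not use the seeds. The algorithm runs in expected polynomial time (Appendix~\ref{ap:time}).

\section{From Quadratic to Linear Optimality}

\subsection{Shape of the Optimal Flow}

Up to a factor of two, each row of $K$ decays exponentially in the dual distance until it reaches level $1/m$. This makes the label weights Lipschitz.

\begin{lemma}\label{lem:shape}
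For all $u,u',v\in V$:
\begin{enumerate}
\item $0\le\rho(u)\le h$ and $\Gamma^-(z(u,v))\le K(u,v)\le\Gamma(z(u,v))$;
\item $(K(u,v)-1/m)_+\le g_v(u)\le\min(1,2K(u,v))$;
\item $\sum_{c\in V\cup\{0\}}|g_c(u)-g_c(u')|\le8\dist(u,u')$;
\item if $u\in U$, then $Q(u,v)\le2\min(K(u,v),1/m)$.
\end{enumerate}
(Proof in Appendix~\ref{pf:shape})
\end{lemma}

The program does not know the target. Still, the dual lengths are small inside every set of small boundary, and not merely on average over the graph.

\begin{lemma}\label{lem:local}
For every $S\subseteq V$,
\[
\sum_{u,v}\pi(u)K(u,v)\,|\one_S(u)-\one_S(v)|\le t|\partial S|,\qquad
\sum_{e\subseteq S}w(e)\ell(e)\le h\Big(\frac{\vol(S)}t+|\partial S|\Big).
\]
(Proof in Appendix~\ref{pf:local})
\end{lemma}

\subsection{One Partition for All Targets}

\begin{theorem}\label{thm:partition}
Let $S\subseteq V$, and let $M$ be the set of vertices $u$ whose label is some $c\in V$ with $\one_S(c)\ne\one_S(u)$. Then
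\begin{enumerate}
\item $\E\sum_{c\in V\cup\{0\}}|\partial(V_c\cap S)|\le|\partial S|+32h\,(\vol(S)/t+|\partial S|)$;
\item $\E\vol(M)\le4t|\partial S|$;
\item $\sum_{u\in U}\pi(u)\,|Q(u,S)-\one_S(u)|\le2t|\partial S|$.
\end{enumerate}
(Proof in Appendix~\ref{pf:partition})
\end{theorem}

Thus the cells cut few edges of the target, the cells other than $V_0$ lie mostly on one side of it, and on $V_0$ membership can be read off from an average over many vertices.

\subsection{Upper Bound on the Defect}

\begin{definition}[Defect]
Given $S$, let $D(X)=|\partial X|/\lambda+\vol(X\setminus S)$. The \emph{defect} of a vertex $v\in T_c$ is $\df(v)=\min(1,D(T_c)/\vol(T_c))$. A vertex in no piece has defect $1$.
\end{definition}

\begin{lemma}\label{lem:defect}
Let $S\ne\emptyset$ satisfy $|\partial S|\le\varphi\vol(S)$.
\begin{enumerate}
\item For any $\kappa\in(0,1]$ and $h\ge1$, with $t$ and $\lambda$ given by~\eqref{eq:params},
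\[
\E\sum_{v\in S\setminus V_0}\pi(v)\df(v)\le9\kappa\vol(S).
\]
\item If also $m\ge2/(\kappa^2\delta)$ and $R$ is a $\delta$-sample of $S$, then with probability at least $1-\eps/2$,
\[
\sum_{v\in R}\pi(v)\df(v)\le600\,\kappa\,\eps^{-2}\delta\vol(S).
\]
\end{enumerate}
(Proof in Appendix~\ref{pf:defect})
\end{lemma}

\subsection{Linear Optimality Inside the Target}

\begin{theorem}[Main theorem]\label{thm:main}
Let $S$ be any nonempty set with $\vol(S)\le\frac12$ and $\Phi(S)\le\varphi$, and let $R$ be a $\delta$-sample of $S$. With probability at least $1-\eps-\Pr[R\text{ is starved}]$, the output $T$ of SpreadCut is $(\lambda,1-\eps)$-good. In that case
\[
\Phi(T)\le\eps^{-O(1)}\,\varphi\log\frac2\delta,\qquad \vol(T\setminus S)\le\eps\vol(T),\qquad \vol(R\setminus T)\le\eps\vol(R).
\]
(Proof in Appendix~\ref{pf:main})
\end{theorem}

At $\delta=\frac12$ the conductance is $O_\eps(\varphi)$. By~\eqref{eq:starved}, the bound on the success probability tends to $1-\eps$ as the share of the heaviest vertex of $S$ tends to zero. The same partition also handles a single seed, and each query is then a table lookup.

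\begin{corollary}[One seed]\label{cor:single}
Given $P,\varphi,\eps$ and $k$, one can draw in expected polynomial time a family of disjoint sets with the following property. Let $S$ be any nonempty set with $|S|\le k$, $\vol(S)\le\frac12$ and $\Phi(S)\le\varphi$, and let $v\sim\psi_S$. With probability at least $1-\eps$, the vertex $v$ lies in a member $T$ of the family with $\Phi(T)=O(\eps^{-3}\varphi\log2k)$ and $\vol(T\setminus S)\le\eps\vol(T)$. (Proof in Appendix~\ref{pf:cors})
\end{corollary}

One cannot recover all of an arbitrary target, because it may have components that contain no seed. Internal connectivity removes this obstacle.

\begin{corollary}[Recovery]\label{cor:recover}
Suppose in Theorem~\ref{thm:main} that for every $X\subseteq S$, the edges between $X$ and $S\setminus X$ have weight at least $(\lambda/\eps)\min(\vol(X),\vol(S\setminus X))$. Then, with the same probability, $\vol(T\triangle S)\le3\eps\vol(S)$. (Proof in Appendix~\ref{pf:cors})
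\end{corollary}

\section{The Trade-off between Conductance and Precision}

A \emph{rule} is a randomized map from seed sets to vertex sets. It may depend on the chain and on all parameters, and its running time is unrestricted.

\subsection{Upper Bound at Every Precision}

Against a known prior on targets, the rule draws several plausible targets given the seeds. It then slices the posterior density of a random seed given only those draws. Each draw adds $O(\varphi)$ to the conductance, while all draws after the first carry at most $\ln(1/\delta)$ units of information about the seed in total.

\begin{theorem}\label{thm:tradeoff}
For every chain, every $\delta,\varphi,\eps$ and every $p\in(0,1)$, there are a rule and a number
\[
\lambda'=O\Big(\eps^{-10}\,\varphi\,\Big(1+\frac{\ln(1/\delta)}{\ln(1/p)}\Big)\Big)
\]
with the following property. For every nonempty $S$ with $|\partial S|\le\varphi\vol(S)$, the rule maps a $\delta$-sample $R$ of $S$ to a $(\lambda',p)$-good cluster with probability at least $1-\eps-\Pr[R\text{ is starved}]$. (Proof in Appendix~\ref{pf:tradeoff})
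\end{theorem}

\subsection{Lower Bound at Every Precision}

\begin{theorem}\label{thm:lower}
There are constants $c_0,\delta_0>0$ such that the following hold for every $\delta\le\delta_0$ and every sufficiently small $\varphi$. In both parts, the rule receives a $\delta$-sample $R$ of a random target $S$ with $\Phi(S)\le\varphi$, and returns a nonempty set $T$.
\begin{enumerate}
\item For each $p\in[\delta^{1/20},1]$ there are a chain and a distribution of targets of volume at most $p/2$ such that, for every rule, with probability at least $\frac18$ the sample is not starved and yet
\[
\vol(T\cap S)<p\vol(T)\qquad\text{or}\qquad \frac{|\partial T|}{\vol(T)}\ge c_0\,\varphi\,\frac{\ln(1/\delta)}{\ln(2/p)}.
\]
\item There is a sequence of chains and distributions of targets of volume $\frac12$, with $\E|R|\to\infty$, on which every rule has probability $o(1)$ of achieving all of
\[
\vol(T\cap S)\ge\tfrac9{10}\vol(T),\qquad \vol(R\setminus T)\le\tfrac12\vol(R),\qquad \frac{|\partial T|}{\vol(T)}<c_0\,\varphi\ln\frac1\delta.
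\]
\end{enumerate}
(Proof in Appendix~\ref{pf:lower})
\end{theorem}

For fixed $\eps\le\frac1{10}$, part 1 shows that Theorem~\ref{thm:tradeoff} is tight when $\delta^{1/20}\le p\le\frac9{10}$. Part 2 shows that Theorem~\ref{thm:main} is tight even with arbitrarily many seeds.

\section{Related Works}

\noindent\textbf{Random walks.} PageRank sweeps were introduced by Andersen, Chung and Lang~\cite{ACL}, and are the method used in~\cite{LFLH}. The closest earlier guarantee that includes precision is that of Andersen and Peres~\cite{AP}. Kwok and Lau~\cite{KL} and Oveis Gharan and Trevisan~\cite{OT} trade the logarithm under the square root for a larger output. Recent work speeds up local PageRank while retaining its quadratic conductance guarantee~\cite{WY,CWY}.

\smallskip
\noindent\textbf{Flows and seed sets.} The closest earlier conductance bound in terms of seed density is the $O(\varphi/\delta)$ of Andersen and Lang~\cite{AL}, made strongly local by Orecchia and Zhu~\cite{OZ}. It holds for adversarial seeds, whereas ours needs random ones. Steps 2 and 4 of SpreadCut are minimum-cut improvements of their kind. The bound for $p$-norm flow diffusion also carries a factor $1/\delta$~\cite{FWY}. Strongly local algorithms recover well-connected targets under a mixing-time condition~\cite{ZLM}, or under internal conductance together with a smoothness condition~\cite{CRD}. Corollary~\ref{cor:recover} needs only internal conductance, but its algorithm is global.

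\smallskip
\noindent\textbf{Partitioning.} The use of metrics dual to multicommodity flows goes back to Leighton and Rao~\cite{LR}. Arora, Ge and Sinop~\cite{AGS} use flows that spread out of small sets. Manurangsi and Trevisan~\cite{MT} separate vertices with crowded metric balls from the others, to reduce the logarithmic loss in mildly exponential time. Our division into $V_0$ and the other cells is in that spirit. Expander decompositions also produce pieces that sparse cuts rarely split, with overhead at least logarithmic in $n$; see~\cite{BJS}. Randomly revealed labels have been studied as advice for Max-Cut and constraint satisfaction~\cite{CDGLP,GMM}.

\smallskip
\noindent\textbf{Sampling and information.} Our slices are those of slice sampling~\cite{Neal}. The chain-rule step in Theorem~\ref{thm:tradeoff} is the averaging argument familiar from correlation rounding~\cite{RT}.

\section{Conclusion}

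With random seeds of density $\delta$, staying inside an arbitrary target costs a factor $\Theta(\log(1/\delta))$ in conductance, and SpreadCut attains this factor on every graph or hypergraph with an irreducible random walk. We leave open whether a strongly local algorithm can give the same guarantee, and whether the whole trade-off of Theorem~\ref{thm:tradeoff} can be attained in polynomial time.

\appendix

\section{Useful Lemmas}

\begin{lemma}\label{lem:slices}
Fix $f$ and $R\ne\emptyset$. Let $T'$ be one slice, and let $T$ be the largest of $r$ independent slices. Then $\E\,C(T)\le r\,\E\,C(T')$ for every nonnegative set function $C$, and
\[
\E\,\frac{\vol(R\setminus T)}{\vol(R)}\le\frac1{r+1}+\psi_R(\{f=0\}).
\]
\end{lemma}

\begin{proof}
The first claim holds because $T$ is one of the $r$ slices. For the second, draw one more slice, with mark $v$. The left side is $\Pr[v\notin T]$. If $f(v)>0$, the new slice contains $v$. Slices are nested, so if also $v\notin T$, the new slice is strictly the largest of the $r+1$. By symmetry this has probability at most $1/(r+1)$.
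\end{proof}

\begin{lemma}\label{lem:tensor}
For a nonnegative vector $\alpha$ and $j\ge1$, let $\alpha^{[j]}=\|\alpha\|_1(\alpha/\|\alpha\|_1)^{\otimes j}$, with $0^{[j]}=0$. Then $\|\alpha^{[j]}-\beta^{[j]}\|_1\le3j\|\alpha-\beta\|_1$.
\end{lemma}

\begin{proof}
Write $\alpha=a\mu$ and $\beta=b\mu'$ with probability vectors $\mu,\mu'$ and, say, $a\ge b$. Then $a-b\le\|\alpha-\beta\|_1$, and so $b\|\mu-\mu'\|_1\le\|\alpha-\beta\|_1+(a-b)\le2\|\alpha-\beta\|_1$. Replacing one factor at a time gives
\[
\|\alpha^{[j]}-\beta^{[j]}\|_1\le(a-b)+jb\|\mu-\mu'\|_1\le(2j+1)\|\alpha-\beta\|_1.\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:shape}}\label{pf:shape}

By linear programming duality, the optimal solution also minimizes
\[
\sum_{u,v}\pi(u)F(K(u,v))+\sum_e\ell(e)\operatorname{load}(e)
\]
when the capacity constraints are dropped. Decompose each commodity into paths and cycles. The cycles must have length zero, and we discard them. This changes no load on an edge of positive length. Together with complementary slackness, we obtain three facts.
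\begin{itemize}
\item[(D1)] If $\ell(e)>0$, then $\operatorname{load}(e)=t\,w(e)$.
\item[(D2)] Every flow path is a shortest path.
\item[(D3)] Each row $K(u,\cdot)$ minimizes $\sum_v(F(x_v)+\dist(u,v)x_v)$ over probability vectors $x$.
\end{itemize}

\emph{Part 1.} The sum in the definition of $\rho(u)$ is nondecreasing and right-continuous in $\rho$. It vanishes for $\rho<0$, and its term $x=u$ equals $1$ at $\rho=h$. So $\rho(u)$ exists and lies in $[0,h]$, and
\[
\sum_v\Gamma^-(z(u,v))\le1\le\sum_v\Gamma(z(u,v)).
\]
The slope of $F$ is $0$ on $(0,1/m)$ and $i$ on $(2^{i-1}/m,2^i/m)$ for $i\ge1$. Hence the minimizers of $F(x)-zx$ over $x\ge0$ form the interval $[\Gamma^-(z),\Gamma(z)]$. By the display, some probability vector minimizes every term of $\sum_v(F(x_v)-z(u,v)x_v)$. On probability vectors, this sum differs from the one in (D3) by the constant $\rho(u)$. So $K(u,\cdot)$ minimizes every term as well.

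\emph{Part 2.} Write $z=z(u,v)$. If $z\le0$, then $g_v(u)=0$ and $K(u,v)\le1/m$. If $z>0$, then
\[
K(u,v)-\frac1m\le\frac{2^{\lfloor z\rfloor}-1}m\le g_v(u)\le\frac{2^{\lceil z\rceil}}m=2\Gamma^-(z)\le2K(u,v).
\]
Also $2^{\lceil z\rceil}/m\le1$, since $z\le h$.

\emph{Part 3.} Let $\Delta=\dist(u,u')$. For every $x$ we have $\rho(u)+\Delta-\dist(u',x)\ge z(u,x)$, so $\rho(u')\le\rho(u)+\Delta$. By symmetry $|\rho(u)-\rho(u')|\le\Delta$, and therefore $|z(u,v)-z(u',v)|\le2\Delta$. If $z(u,v)\ge z(u',v)$, then
\[
0\le g_v(u)-g_v(u')\le2\Delta\,\Gamma^-(z(u,v))\le2\Delta K(u,v).
\]
In either case, $|g_v(u)-g_v(u')|\le2\Delta(K(u,v)+K(u',v))$. The sum over $v\in V$ is at most $4\Delta$, and consequently $|g_0(u)-g_0(u')|\le4\Delta$.

\emph{Part 4.} For $u\in U$, part 2 gives $\sum_v(K(u,v)-1/m)_+<\frac12$. So the normalizing constant $\sum_v\min(K(u,v),1/m)$ of $Q(u,\cdot)$ exceeds $\frac12$. \qed

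\subsection{Proof of Lemma~\ref{lem:local}}\label{pf:local}

The paths that use a boundary edge of $S$ carry at most $t|\partial S|$ in total. They include all paths with exactly one end in $S$, which proves the first inequality.

If $K(u,v)>0$, then Lemma~\ref{lem:shape}(1) gives $z(u,v)\ge0$, so $\dist(u,v)\le h$. By (D2), every flow path has length at most $h$. A path that meets $S$ either starts in $S$ or uses a boundary edge, so such paths carry at most $\vol(S)+t|\partial S|$. By (D1),
\[
t\sum_{e\subseteq S}w(e)\ell(e)=\sum_{e\subseteq S}\operatorname{load}(e)\ell(e)\le h\,(\vol(S)+t|\partial S|).
\]
This is the second inequality. \qed

\subsection{Proof of Theorem~\ref{thm:partition}}\label{pf:partition}

All label weights lie in $[0,1]$, and $\sum_cg_c(u)\ge\frac12$ for every $u$. So for $c\in V$,
\[
\Pr[u\in V_c]=\frac{g_c(u)}{\sum_{c'}g_{c'}(u)}\le4K(u,c).
\]
With the first inequality of Lemma~\ref{lem:local}, this proves part 2. The same inequality proves part 3, because $Q(u,\cdot)$ is a probability vector bounded by $2K(u,\cdot)$.

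For an edge $e=\{u,u'\}$, consider the first pair $(c,x)$ accepted by at least one end. The labels agree if both ends accept it. So they differ with probability at most
\[
\frac{\sum_c|g_c(u)-g_c(u')|}{\sum_c\max(g_c(u),g_c(u'))}\le16\dist(u,u')\le16\ell(e).
\]
The sum $\sum_c|\partial(V_c\cap S)|$ counts each boundary edge of $S$ once, and each edge inside $S$ with differing labels twice. The second inequality of Lemma~\ref{lem:local} now gives part 1. \qed

\subsection{Proof of Lemma~\ref{lem:defect}}\label{pf:defect}

We have $t|\partial S|\le\kappa\vol(S)$ and $1+32h/\kappa+32h\le65h/\kappa$. So Theorem~\ref{thm:partition} gives
\begin{equation}\label{eq:two}
\E\sum_{c\in V\cup\{0\}}\frac{|\partial(V_c\cap S)|}\lambda\le\kappa\vol(S),\qquad \E\vol(M)\le4\kappa\vol(S).
\end{equation}

\emph{Part 1.} Let $c\in S$. Comparing $T_c$ with the candidate $V_c\cap S$ in Step 2,
\[
\sum_{v\in V_c\cap S}\pi(v)\df(v)\le D(T_c)+\vol(V_c\setminus T_c)\le\frac{|\partial(V_c\cap S)|}\lambda+2\vol(V_c\setminus S),
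\]
and $V_c\setminus S\subseteq M$. If instead $c\in V\setminus S$, the left side is at most $\vol(V_c\cap S)$, and $V_c\cap S\subseteq M$. Sum over $c\in V$ and apply~\eqref{eq:two}.

\emph{Part 2.} The cells and the defects outside $V_0$ are independent of $R$. So $Z=\sum_{v\in R\setminus V_0}\pi(v)\df(v)$ satisfies $\E Z\le9\kappa\delta\vol(S)$.

Now let $S_0=S\cap V_0$. For $u\in U$, the variable $y(u)=Q(u,R)/\delta$ has mean $Q(u,S)$. Its variance is at most $\sum_vQ(u,v)^2/\delta\le2/(m\delta)\le\kappa^2$. Using this for $u\in S$, and using $y\ge0$ for $u\notin S$,
\[
\E|y(u)-\one_S(u)|\le|Q(u,S)-\one_S(u)|+\kappa\one_S(u).
\]
Every $u\in A\triangle S_0$ has $|y(u)-\one_S(u)|\ge\frac12$. Hence Theorem~\ref{thm:partition}(3) gives $\E\vol(A\triangle S_0)\le6\kappa\vol(S)$. With~\eqref{eq:two}, the variable
\[
W=|\partial S_0|/\lambda+2\vol(A\triangle S_0)
\]
satisfies $\E W\le13\kappa\vol(S)$.

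The candidate $S_0$ in Step 4 contains $R\cap V_0$. Comparing $T_0$ with it, and using the triangle inequality for $\triangle$,
\begin{equation}\label{eq:zero}
D(T_0)+\vol(S_0\setminus T_0)+\vol((R\cap V_0)\setminus T_0)/\delta\le W.
\end{equation}
For $v\in T_0$ it follows that
\[
\df(v)\vol(S_0)\le\df(v)\vol(T_0)+\vol(S_0\setminus T_0)\le W.
\]
Let $Y=\vol(R\cap S_0)/(\delta\vol(S_0))$, with $Y=0$ if $S_0=\emptyset$, so that $\E Y\le1$. The seeds in $T_0$ contribute at most $\delta WY$ to $\sum_{v\in R}\pi(v)\df(v)$. By~\eqref{eq:zero}, the other seeds in $V_0$ contribute at most $\delta W$. So the whole sum is at most $Z+\delta W(1+Y)$.

By Markov's inequality and a union bound, with probability at least $1-\eps/2$ we have $Z\le54\kappa\delta\vol(S)/\eps$, $W\le78\kappa\vol(S)/\eps$ and $Y\le6/\eps$. The sum is then at most $(54+78\cdot7)\kappa\eps^{-2}\delta\vol(S)$, as claimed. \qed

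\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Condition on the cells and on $R$. Suppose that $R$ is not starved and that the conclusion of Lemma~\ref{lem:defect}(2) holds. Then
\[
\beta:=\E_{v\sim\psi_R}\df(v)\le600\kappa/\eps^3=\eps^4/20.
\]
A seed with $f(v)=0$ lies in no piece or in a discarded piece, so its defect is $1$. Thus $\psi_R(\{f=0\})\le\beta$.

Let $f_c$ be the value of $f$ on a kept piece $T_c$. On the event that a slice is nonempty, its threshold $\theta$ has density
\[
\sum_{c:\,f_c>\theta}\frac{\vol(R\cap T_c)}{\vol(R)}\cdot\frac1{f_c}=\frac{\vol(\{f>\theta\})}{\vol(R)}.
\]
Let $C(X)=\vol(X\setminus S)/\vol(X)$, with $C(\emptyset)=0$. One slice $T'$ therefore satisfies
\[
\E\,C(T')=\frac1{\vol(R)}\sum_{u\notin S}\pi(u)f(u)=\sum_{c\text{ kept}}\frac{\vol(R\cap T_c)}{\vol(R)}\,C(T_c)\le\beta.
\]
By Lemma~\ref{lem:slices} and Markov's inequality, the probability that $C(T)>\eps$ or $\vol(R\setminus T)>\eps\vol(R)$ is at most
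\[
\frac1\eps\Big(\frac1{r+1}+(r+1)\beta\Big)\le\frac1\eps\Big(\frac{\eps^2}4+\frac5{\eps^2}\cdot\frac{\eps^4}{20}\Big)=\frac\eps2.
\]
Outside this event $T$ is nonempty. It is a disjoint union of kept pieces, so $|\partial T|\le\lambda\vol(T)$, and it is $(\lambda,1-\eps)$-good. The total failure probability is at most $\eps+\Pr[R\text{ is starved}]$.

Finally, $\vol(T)\le\vol(S)/(1-\eps)\le\frac23$. Hence $\Phi(T)\le2\lambda=O(\eps^{-14}\varphi\log\frac1{\eps\delta})$. \qed

\subsection{Proofs of Corollaries~\ref{cor:single} and~\ref{cor:recover}}\label{pf:cors}

For Corollary~\ref{cor:single}, take $\kappa=\eps^2/13$ and $h=\lceil\log_24k\rceil$, with $t$ and $\lambda$ given by~\eqref{eq:params}. Run Steps 1 and 2, and set $T_0=\emptyset$. For $u\in S\cap U$ we have $Q(u,S)\le2k/m\le\frac12$, so Theorem~\ref{thm:partition}(3) gives $\vol(S\cap U)\le4\kappa\vol(S)$. With Lemma~\ref{lem:defect}(1), this shows $\E\df(v)\le13\kappa=\eps^2$. So $\df(v)\le\eps$ with probability at least $1-\eps$. In that case $v$ lies in a piece $T$ with $\vol(T\setminus S)\le\eps\vol(T)$ and $|\partial T|\le\eps\lambda\vol(T)$. As above, $\Phi(T)\le2\eps\lambda=O(\eps^{-3}\varphi\log2k)$.

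For Corollary~\ref{cor:recover}, let $T$ be good and take $X=T\cap S$. All edges between $X$ and $S\setminus X$ leave $T$, so
\[
\min(\vol(T\cap S),\vol(S\setminus T))\le\eps\vol(T).
\]
The first term exceeds $\eps\vol(T)$, so the bound applies to the second. Hence $\vol(T\triangle S)\le2\eps\vol(T)\le3\eps\vol(S)$. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{pf:tradeoff}

Let $\mathcal F$ be the family of nonempty sets $S$ with $|\partial S|\le\varphi\vol(S)$. Let $q(R\mid S)$ be the law of a $\delta$-sample of $S$. Put
\[
r=\Big\lceil\frac3{\eps^3}\Big\rceil,\qquad J=\Big\lceil\frac{3r\ln(1/\delta)}{\eps^2\ln(1/p)}\Big\rceil,\qquad \lambda'=\frac{9rJ\varphi}{\eps^2}.
\]

\emph{Reduction to a prior.} Consider the size-biased law
\[
q^*(R\mid S)=q(R\mid S)\,\frac{\vol(R)}{\delta\vol(S)}.
\]
If $R$ is not starved, then $q\le q^*/\eps$. So it suffices to find a rule that, for every $S\in\mathcal F$, fails with probability at most $\eps^2$ under $q^*$. There are finitely many targets and deterministic rules. By the minimax theorem, it suffices to achieve this on average over an arbitrary known prior $\nu$ on $\mathcal F$.

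Draw $S\sim\nu$, then $R\sim q^*(\cdot\mid S)$, then a mark $v\sim\psi_R$. The joint law is
\begin{equation}\label{eq:joint}
\Pr[S,R,v]=\pi(v)\,\one_R(v)\,\alpha_R(S),\qquad\text{where}\quad \alpha_R(S)=\frac{\nu(S)\,q(R\mid S)}{\delta\vol(S)}.
\end{equation}
Given $S$ alone, $v$ has law $\psi_S$. Given $(R,v)$, the target has law $\alpha_R/\|\alpha_R\|_1$. Draw $S_1,S_2,\dots$ independently from this law, which depends only on $R$. Then $S,S_1,S_2,\dots$ are independent and identically distributed given $(R,v)$. Write $\sigma_j=(S_1,\dots,S_j)$.

\emph{Choice of $j$.} Let $I$ denote mutual information in natural units. By exchangeability, the chain rule and data processing,
\[
\sum_{j=1}^JI(v;S\mid\sigma_j)=I(v;S_2,\dots,S_{J+1}\mid S_1)\le I(v;R\mid S_1)=\E\ln\frac{\vol(S)}{\vol(R)}\le\ln\frac1\delta.
\]
The last step is Jensen's inequality, since $\E[\vol(S)/\vol(R)]\le1/\delta$ under $q^*$. Fix $j\le J$ such that $\sigma=\sigma_j$ satisfies $I(v;S\mid\sigma)\le\ln(1/\delta)/J$.

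\emph{The rule.} Given $R$, draw $\sigma$, let $f(u)=\Pr[v=u\mid\sigma]/\pi(u)$, and return the largest of $r$ independent slices of $f$. The probability defining $f$ is not conditioned on $R$.

Consider one slice $T'=\{f>\theta\}$, with mark $v$. Almost surely $f(v)>0$. Given $\sigma$, the pair $(v,\theta)$ has density $\pi(v)\one[0<\theta<f(v)]$. So $\theta$ has density $\vol(\{f>\theta\})$ given $\sigma$, and $v$ has law $\psi_{T'}$ given $(\sigma,\theta)$.

\emph{Precision.} Given $(\sigma,\theta,S)$, the mark lies in $T'\cap S$. The relative entropy of its law with respect to $\psi_{T'}$ is therefore at least $\ln(\vol(T')/\vol(T'\cap S))$. Also, $\theta$ is independent of $S$ given $(v,\sigma)$. Hence
\begin{equation}\label{eq:prec}
\E\ln\frac{\vol(T')}{\vol(T'\cap S)}\le I(v;S\mid\sigma,\theta)\le I(v,\theta;S\mid\sigma)=I(v;S\mid\sigma)\le\frac{\ln(1/\delta)}J.
\end{equation}

\emph{Conductance.} Let $\TV(f)=\sum_{\{u,u'\}}w(u,u')|f(u)-f(u')|$. Integrating over $\theta$ gives $\E[|\partial T'|/\vol(T')]=\E\TV(f)$. By~\eqref{eq:joint},
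\[
\Pr[\sigma]\,f(u)=\sum_{R\ni u}\alpha_R^{[j]}(\sigma).
\]
In the difference of these sums for $u$ and $u'$, the sets containing both vertices cancel. Pairing the remaining sets and applying Lemma~\ref{lem:tensor},
\[
\E|f(u)-f(u')|\le3j\sum_{B\subseteq V\setminus\{u,u'\}}\|\alpha_{B\cup\{u\}}-\alpha_{B\cup\{u'\}}\|_1
=3j\sum_S\nu(S)\frac{|\one_S(u)-\one_S(u')|}{\vol(S)}.
\]
For the equality, note that $q(B\cup\{u\}\mid S)=q(B\cup\{u'\}\mid S)$ if $S$ contains both vertices or neither. If $S$ contains only $u$, the second probability vanishes and the first sums to $\delta$ over $B$. Summing over edges now gives
\begin{equation}\label{eq:cond}
\E\frac{|\partial T'|}{\vol(T')}\le3J\varphi.
\end{equation}

\emph{Conclusion.} Apply Lemma~\ref{lem:slices} conditionally on $(S,R,\sigma)$, and then use~\eqref{eq:prec}, \eqref{eq:cond} and Markov's inequality. The three conditions for a $(\lambda',p)$-good cluster fail with probabilities at most
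\[
\frac{3rJ\varphi}{\lambda'},\qquad \frac{r\ln(1/\delta)}{J\ln(1/p)},\qquad \frac1{(r+1)\eps},
\]
respectively. Each is at most $\eps^2/3$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

\emph{The instance.} Take $N$ copies of the cube $\{0,1\}^d$, with $d\ge2$, and an integer $1\le b\le d$. Let $\gamma=\varphi d/(2b)$, which is at most $1$ for small $\varphi$. In one step, the chain moves to a uniformly random cube neighbor with probability $\gamma(1-1/d)$, jumps to a uniformly random vertex of $V$ with probability $\gamma/d$, and otherwise stays put. It is irreducible and aperiodic, and $\pi$ is uniform.

In each copy independently, fix $b$ random coordinates to random values. Let $S$ be the union of the resulting subcubes. Then $\vol(S)=2^{-b}$ and $\Phi(S)\le\gamma(b+1)/d\le\varphi$.

The edge-isoperimetric inequality~\cite{Harper} says that at least $|X|(d-\log_2|X|)$ cube edges leave any nonempty $X\subseteq\{0,1\}^d$. If $T^i$ are the nonempty intersections of $T$ with the copies, then
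\begin{equation}\label{eq:iso}
\frac{|\partial T|}{\vol(T)}\ge\frac\gamma2\sum_i\frac{|T^i|}{|T|}\Big(1-\frac{\log_2|T^i|}d\Big).
\end{equation}

Condition on $R$ and on the randomness of the rule, so that $T$ is fixed. All subcubes have the same size, so they remain independent, and each is uniform among those containing the seeds in its copy. Call a vertex \emph{far} if its copy has no seed, or if its copy has exactly one seed and that seed is at Hamming distance at least $d/4$. A far vertex lies in $S$ with conditional probability at most $(3/4)^b$. In a copy with at most one seed, at most $\sum_{i\le d/4}\binom di\le2^{0.82d}$ vertices are not far.

\emph{Part 1.} Take $N=1$, $b=\lceil4\ln(8/p)\rceil$ and $d=b+\lfloor\log_2(1/\delta)\rfloor$. Then $2^{-b}\le(3/4)^b\le p/8$ and $\frac12<\delta|S|\le1$. Hence
\[
\Pr[|R|=1]=\delta|S|(1-\delta)^{|S|-1}\ge\frac1{2e}\ge\frac16,
\]
and a sample with one seed is not starved.

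Suppose $|R|=1$ and $|\partial T|/\vol(T)<\gamma/20$. By~\eqref{eq:iso}, $|T|>2^{0.9d}$. The fraction of $T$ that is not far is then at most $2^{-0.08d}\le\delta^{0.08}\le p/8$, for small $\delta_0$. So the conditional expectation of the precision is at most $p/4$, and the precision is below $p$ with conditional probability at least $\frac34$. This proves part 1, because $\frac16\cdot\frac34=\frac18$ and
\[
\frac\gamma{20}=\frac{\varphi d}{40b}\ge c_0\,\varphi\,\frac{\ln(1/\delta)}{\ln(2/p)}.
\]

\emph{Part 2.} Take $b=1$ and $d=\lfloor\frac13\log_2(1/\delta)\rfloor$, and let $N\to\infty$. Call a copy \emph{crowded} if it has at least two seeds. We have $\E|R|=N\delta2^{d-1}$. The expected number of vertices in crowded copies is at most
\[
N2^d(\delta2^{d-1})^2\le\delta^{1/3}\,\E|R|.
\]
For small $\delta_0$, the law of large numbers shows that with probability $1-o(1)$ we have $|R|\ge\frac12\E|R|$ and the crowded copies hold at most $|R|/20$ vertices. Fix such an $R$.

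Suppose $T$ contains at least half of the seeds and $|\partial T|/\vol(T)<\gamma/200=\varphi d/400$. At most a tenth of $T$ lies in crowded copies. By~\eqref{eq:iso}, at most a tenth lies in copies with $|T^i|\le2^{0.9d}$. In each remaining copy, at least a fraction $1-2^{-0.08d}\ge\frac34$ of $T^i$ is far. So $T$ has at least $0.6|T|$ far vertices.

The conditional mean of $|T\setminus S|$ is therefore at least $0.15|T|$. By independence of the copies, its conditional variance is at most $\sum_i|T^i|^2\le2^d|T|$. Chebyshev's inequality gives
\[
\Pr\big[\,|T\setminus S|\le0.1|T|\,\big]\le\frac{400\cdot2^d}{|T|}=o(1),
\]
since $|T|\ge|R|/2\to\infty$. Finally $\varphi d/400\ge c_0\varphi\ln(1/\delta)$ for a small constant $c_0$. \qed

\section{Algorithm Complexity}\label{ap:time}

Assume that $P,\delta,\varphi,\eps$ are rational. The vector $\pi$ solves a linear system. Since $K\le1$, only $h$ terms of $F$ matter, so the spreading program has $O(n^4+n^2h)$ variables and constraints in its arc formulation. Exact primal and dual solutions can be found in polynomial time. Each $\rho(u)$ is one of the numbers $\dist(u,v)+i$ with $v\in V$ and $0\le i\le h$, so the label weights are rational and can be computed exactly.

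Each pair drawn in Definition~\ref{df:cells} is accepted by a given vertex with probability at least $1/(2n+2)$. Thus $O(n\log n)$ pairs label all vertices in expectation. Each problem in Steps 2 and 4 minimizes a cut function plus a sum of vertex terms. It is one minimum $s$--$t$ cut, with the vertices outside the cell contracted into the sink. Steps 5 and 6 need only sorting and sampling. The expected running time is therefore polynomial in the bit length of the input.

\end{document}
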